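# A central limit theorem for quadruplewise independent local functions having a common arbitrary margin

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ identically distributed random variables with finite positive variance, each an arbitrary function of at most $L$ independent seeds. Suppose that no seed is used by more than $n^{1-\varepsilon}$ of the variables, where $\varepsilon>0$ is fixed. We prove that quadruplewise independence implies the classical central limit theorem (CLT), and Donsker's invariance principle, whenever $L=o(n^{\varepsilon^2/36})$. Triplewise independence is known to be insufficient already for $L=3$ and $\varepsilon=1/2$. Some restriction on $L$ is necessary. For every $K$, every sufficiently small $\varepsilon$ and every such margin, we build $K$-tuplewise independent arrays with $L\le n^{C_K\varepsilon}$ whose standardized mean has a non-Gaussian limit. Consequently, a bound on $L$ guarantees the CLT for every fixed $\varepsilon>0$ if and only if it is of the form $n^{o(1)}$.

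## 1 Introduction

Mutual independence is the standing hypothesis of the classical CLT. A family is *$K$-tuplewise independent* when any $K$ of its members are mutually independent, and no fixed $K$ is an adequate substitute. Pruss [17] gave counterexamples for every $K$, and Bradley and Pruss [6] made them strictly stationary.

The simplest families of this kind are built from a pool of independent variables. If $Y_1,\dots,Y_m,Z_1,\dots,Z_m$ are independent fair signs, the $m^2$ products $Y_iZ_j$ are triplewise independent, and their normalized sum tends to a product of two Gaussians. Boglioni Beaulieu, Lafaye de Micheaux and Ouimet [4] developed a general construction along these lines. They colour the vertices of a graph of girth at least $K+1$ at random and record which edges are monochromatic. For $K=3$ this gives non-Gaussian limits under a mild restriction on the margin, which Raič [18] later removed. For $K\ge4$ they found only Gaussian behaviour, and suggested that this reflects a dichotomy related to the sparsity of the graphs.

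For their particular construction the suggestion is correct: combine [4, Theorem 3.1] with the four-cycle criterion of Bhattacharya, Diaconis and Mukherjee [2, Theorem 1.3]. This leaves open whether the dichotomy is a feature of colourings or a general law. Could other functions, or functions of many more than two vertices, defeat the CLT when $K\ge4$?

The standard tools do not decide this. For bounded summands whose sum has variance of order $n$, Janson's dependency graph criterion [13] does not apply once each summand has $\sqrt n$ neighbours, and the products above show that it cannot. See [12, 14] for recent bounds of this type. De Jong's fourth moment theorem [8] and its quantitative form [11] have no such barrier, but they concern completely degenerate sums of a given order. A general function has Hoeffding components of many orders, and these need not inherit quadruplewise independence.

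In Section 2, we describe a general class of arrays built from independent seeds. Only two quantities are restricted: the number $L$ of seeds per variable, and the number $\Delta$ of variables per seed.

In Section 3, we prove that quadruplewise independence implies the CLT when $\Delta\le n^{1-\varepsilon}$ and $L=o(n^{\varepsilon^2/36})$, for any margin with finite positive variance. Nothing is assumed about girth, symmetry or degeneracy. The main step is a rigidity lemma, which says roughly that a sum of local terms that is dominated by a sharply concentrated one, and in which no seed plays a large role, is itself concentrated. Section 4 gives two examples.

Lastly, in Section 5, we show that the law has a boundary. For every $K$, projective spaces of large dimension yield $K$-tuplewise independent counterexamples with $\Delta\le n^{1-\varepsilon}$ and $L\le n^{C_K\varepsilon}$, for all small $\varepsilon$. Hence $L=n^{o(1)}$ is exactly the range in which the CLT holds for every fixed $\varepsilon$. We do not determine the critical exponent of $L$ for a given $\varepsilon$.

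## 2 Construction of arrays from independent seeds

For each $n$, let $M_1,\dots,M_v$ be independent random elements of arbitrary measurable spaces, called *seeds*. Given nonempty sets $e_1,\dots,e_n\subseteq\{1,\dots,v\}$ and measurable real functions $f_k$, define
$$X_k=f_k(M_i:i\in e_k),\qquad 1\le k\le n. \tag{2.1}$$
Let $J_i=\{k:i\in e_k\}$. The *locality* and the *degree* of the construction are
$$L=\max_k|e_k|,\qquad \Delta=\max_i|J_i|.$$
All these objects may depend on $n$. The $X_k$ will have a common margin $F$ that does not. When $F$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$, we put
$$S_n=\frac1{\sigma\sqrt n}\sum_{k=1}^n(X_k-\mu).$$

**Condition 1.** There are numbers $\varepsilon=\varepsilon_n\in(0,1]$ such that
$$\Delta\le n^{1-\varepsilon}\qquad\text{and}\qquad \eta_n:=L\,\varepsilon^{-1/2}\,n^{-\varepsilon^2/36}\longrightarrow0 .$$

**Remark 2.1.** Condition 1 holds if $\Delta\le n^{1-\varepsilon}$ for a fixed $\varepsilon$ and $L=n^{o(1)}$. It also holds if $L$ is at most a power of $\log n$ and $\Delta\le n\exp(-(\log n)^\alpha)$ for some $\alpha\in(1/2,1]$. A restriction on $\Delta$ is unavoidable, since every random vector has the form (2.1) with a single seed.

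We use the usual calculus on product spaces [7, 9]. All functions in the rest of this section are bounded measurable functions of the seeds. Let $\mathbb E_i$ denote integration over $M_i$. Let $(M_i')$ be an independent copy of the seeds, and let $\mathbb E'$ denote integration over that copy. Write $\nabla_iG$ for $G$ minus its value after $M_i$ is replaced by $M_i'$, and set
$$\Gamma(G,\tilde G)=\frac12\sum_i\mathbb E'[\nabla_iG\,\nabla_i\tilde G],\qquad \Gamma(G)=\Gamma(G,G),\qquad P_t=\prod_i\big(e^{-t}\mathrm{Id}+(1-e^{-t})\mathbb E_i\big).$$
At every point, $\Gamma$ is a nonnegative definite bilinear form.

The Hoeffding projections $\pi_A=\prod_{i\in A}(\mathrm{Id}-\mathbb E_i)\prod_{i\notin A}\mathbb E_i$ are mutually orthogonal and sum to the identity. They satisfy
$$P_tG=\sum_Ae^{-t|A|}\pi_AG,\qquad \mathbb E\,\Gamma(G,\tilde G)=\sum_A|A|\,\mathbb E[\pi_AG\;\pi_A\tilde G]. \tag{2.2}$$
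We also need the pointwise inequality
$$\Gamma(P_tG)\le e^{-t}P_t\Gamma(G). \tag{2.3}$$
To see it, let $P_t^{(i)}$ be $P_t$ without its $i$th factor. Then $\nabla_iP_tG=e^{-t}P_t^{(i)}\nabla_iG$. Apply Jensen's inequality, and note that $e^{-t}P_t^{(i)}\le P_t$ on nonnegative functions.

We say that $G$ has *order at most $\ell$* if $\pi_AG=0$ whenever $|A|>\ell$. If each $G_i$ has order at most $\ell$ and $\mathbb E_iG_i=0$, then
$$\mathbb E\Big(\sum_iG_i\Big)^2\le\ell\sum_i\mathbb EG_i^2, \tag{2.4}$$
because for each $A$ at most $\ell$ of the $\pi_AG_i$ are nonzero.

Finally, $G$ is *$(\ell,\Lambda)$-local* if it is a finite sum of functions, each depending on at most $\ell$ seeds, whose supremum norms add up to at most $\Lambda$. Such a function has order at most $\ell$.

Below, $\operatorname{sd}$ is the standard deviation, and $C$ is an absolute constant that may change from line to line.

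## 3 Main result

**Theorem 3.1.** *For each $n$, let $X_1,\dots,X_n$ be quadruplewise independent random variables of the form (2.1) with common margin $F$. Assume Condition 1.*

*(a) If $0<\sigma^2<\infty$, then $S_n\xrightarrow{\rm law}N(0,1)$. Moreover, the process $t\mapsto(\sigma\sqrt n)^{-1}\sum_{k\le nt}(X_k-\mu)$ converges in law in $D[0,1]$ to standard Brownian motion.*

*(b) If $F$ is continuous, the process $t\mapsto n^{-1/2}\sum_k(\mathbf 1\{F(X_k)\le t\}-t)$ converges in law in $D[0,1]$ to the Brownian bridge.*

*(c) If $0<\sigma^2<\infty$ and $|X_1-\mu|\le B\sigma$ almost surely, the $1$-Wasserstein distance between the law of $S_n$ and $N(0,1)$ is at most $CB^3\eta_n$.*

**Remark 3.1.** Triplewise independence is not enough. The counterexample of [4, Section 4.1] uses two vertex seeds and one private seed per variable, so it has $L=3$ and $\Delta=\sqrt n$.

**Remark 3.2.** Stein's method reduces the CLT to the concentration of a random variance $G$, as in Chatterjee [7]. The difficulty is that $G$ involves resampled seeds, so its variance is not determined by the joint law of the $X_k$. We instead dominate $G$ by a variable whose variance is controlled by fourth moments of the $X_k$, and then apply the following lemma. The use of polynomial inequalities along a family of biased product measures, and of random restrictions to isolate a linear part, follows ideas of Nisan and Szegedy [15] and of Dinur, Friedgut, Kindler and O'Donnell [10].

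**Lemma 3.2 (rigidity).** *Let $\ell\ge2$, and let $G,H$ be $(\ell,\Lambda)$-local functions with $|G|\le H$ everywhere. For each $j$, let $G_j$ be a bounded function such that $G-G_j$ does not depend on $M_j$. Let $a>0$, $R\ge1$ and an integer $d\ge1$ be given, with $\beta:=8a\ell R\le1$. Put*
$$\tau=\sum_j\mathbb E\big[G_j^2\,\mathbf 1\{|G_j|>a\}\big],\qquad \delta=\frac dR\Big(\mathbb EH+2(2R)^d\operatorname{sd}(H)+3\Lambda\beta^{d+1}\Big).$$
*If $\delta\le1$, then $\operatorname{Var}G\le e\ell\,(2\delta+8\tau)$.*

*Proof.* **Step 1: isolating a linear part.** Select each seed independently with probability $1/\ell$. A set $A$ with $1\le|A|\le\ell$ contains exactly one selected seed with probability at least $\ell^{-1}(1-1/\ell)^{\ell-1}\ge1/(e\ell)$. Hence some deterministic set $I$ satisfies
$$x:=\sum_{A:\,|A\cap I|=1}\mathbb E(\pi_AG)^2\ge\frac{\operatorname{Var}G}{e\ell}. \tag{3.1}$$
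Fix the seeds outside $I$, and let $\bar{\mathbb E}$ denote integration over those in $I$. Define
$$h_j=\bar{\mathbb E}[G\mid M_j]-\bar{\mathbb E}G\quad(j\in I),\qquad \rho^2=\sum_{j\in I}\bar{\mathbb E}h_j^2,\qquad \zeta^2=\bar{\mathbb E}(H-\mathbb EH)^2,$$
with $\zeta\ge0$. Averaging over the fixed seeds gives $\mathbb E\rho^2=x$ and $\mathbb E\zeta^2=\operatorname{Var}H$.

**Step 2: biasing the seeds.** Let $c(y)=\max(-2a,\min(y,2a))$, and put
$$g_j=\frac{c(h_j)-\bar{\mathbb E}c(h_j)}{\sqrt{1+\rho^2}},\qquad j\in I.$$
Under $\bar{\mathbb E}$, each $g_j$ is a centred function of $M_j$ alone. Also $|g_j|\le4a$ and $\sum_j\bar{\mathbb E}g_j^2\le1$. Consider the polynomials
$$u(\theta)=\bar{\mathbb E}\Big[G\prod_{j\in I}(1+\theta g_j)\Big],\qquad w(\theta)=\bar{\mathbb E}\Big[H\prod_{j\in I}(1+\theta g_j)\Big].$$
The product has mean $1$. It is nonnegative for $|\theta|\le R$, and its second moment is at most $e$ for $|\theta|\le1$. Therefore
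$$|u|\le w\ \text{ on }[-R,R],\qquad |w-\mathbb EH|\le2\zeta\ \text{ on }[-1,1], \tag{3.2}$$
the second bound coming from the Cauchy–Schwarz inequality.

**Step 3: extrapolation.** When one local term of $G$ or $H$ is integrated against the product, all but at most $\ell$ factors integrate to $1$. So the coefficient of $\theta^m$ in $u$ or $w$ has absolute value at most $\Lambda(4a\ell)^m/m!$. If $u_d,w_d$ are the truncations at degree $d$, it follows that
$$|u(\theta)-u_d(\theta)|,\ |w(\theta)-w_d(\theta)|\le\Lambda(4a\ell|\theta|)^{d+1},\qquad|\theta|\le R. \tag{3.3}$$
In particular, $|w_d-\mathbb EH|\le2\zeta+\Lambda(4a\ell)^{d+1}$ on $[-1,1]$. Chebyshev's growth bound (A.1) extends this to
$$|w_d-\mathbb EH|\le2(2R)^d\zeta+\Lambda\beta^{d+1}\quad\text{on }[-R,R].$$
By (3.2) and (3.3), $|u_d|\le w_d+2\Lambda\beta^{d+1}$ on the same interval. Bernstein's inequality (A.2) now yields
$$|u'(0)|\le\frac dR\Big(\mathbb EH+2(2R)^d\zeta+3\Lambda\beta^{d+1}\Big).$$
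Thus, as a function of the seeds outside $I$, the variable $u'(0)$ has $L^2$ norm at most $\delta$.

**Step 4: conclusion.** Write $y^2=y\,c(y)+\psi(y)$, where $\psi(y)=|y|(|y|-2a)_+$ is even and convex. Since $u'(0)=\sum_j\bar{\mathbb E}[h_jg_j]$, we have
$$\rho^2=\sqrt{1+\rho^2}\;u'(0)+\sum_{j\in I}\bar{\mathbb E}\psi(h_j). \tag{3.4}$$
Now $h_j=\bar{\mathbb E}[G_j\mid M_j]-\bar{\mathbb E}G_j$ is a difference of two conditional expectations of $G_j$. By convexity,
$$\mathbb E\psi(h_j)\le\mathbb E\psi(2G_j)\le4\,\mathbb E\big[G_j^2\mathbf 1\{|G_j|>a\}\big].$$
Taking expectations in (3.4) gives $x\le\delta\sqrt{1+x}+4\tau\le\delta+x/2+4\tau$. Hence $x\le2\delta+8\tau$, and (3.1) finishes the proof. ∎

The lemma leads to a bound for bounded summands, which need not be identically distributed.

**Proposition 3.3.** *Let $Y_1,\dots,Y_n$ be centred, quadruplewise independent and of the form (2.1), with $|Y_k|\le1$. Suppose that $\Delta\le n^{1-\varepsilon}$, where $0<\varepsilon\le1$. Put $W=n^{-1/2}\sum_kY_k$ and $s^2=\operatorname{Var}W$. For every $f$ with a bounded Lipschitz derivative,*
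$$\big|\mathbb E[Wf(W)]-s^2\,\mathbb Ef'(W)\big|\le C\big(\|f'\|_\infty+\|f''\|_\infty\big)\,L\,\varepsilon^{-1/2}n^{-\varepsilon^2/36}. \tag{3.5}$$

*Proof.* Set
$$N=n^\varepsilon,\qquad d=\lceil8/\varepsilon\rceil,\qquad \eta=L\sqrt d\,N^{-1/(4d)}.$$
Since $8\le d\le9/\varepsilon$, we have $\eta\le3L\varepsilon^{-1/2}n^{-\varepsilon^2/36}$. The left side of (3.5) is always at most $2\|f'\|_\infty$. We may therefore assume that $\eta$ is below a small absolute constant, and in particular that $\eta\le1/8$.

Let $p_i=|J_i|/n$, so that
$$p_i\le1/N,\qquad\sum_ip_i\le L.$$
For $J\subseteq\{1,\dots,n\}$, define
$$W_J=n^{-1/2}\sum_{k\in J}Y_k,\qquad U_J=\int_0^\infty P_tW_J\,dt .$$
The integral converges uniformly. Indeed, $Y_k$ is centred and $P_t$ resamples all its seeds with probability at least $1-Le^{-t}$, so $|P_tY_k|\le Le^{-t}$. We omit the subscript when $J=\{1,\dots,n\}$, and write $T_i=W_{J_i}$. Quadruplewise independence and (2.2) give
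$$\mathbb EU_J^2\le\mathbb EW_J^2\le|J|/n,\qquad\mathbb EW_J^4\le3(|J|/n)^2. \tag{3.6}$$

**Step 1: the random variance.** Let $G=\Gamma(W,U)$. By (2.2), $\mathbb EG=s^2$ and $\mathbb E[Wf(W)]=\mathbb E\,\Gamma(f(W),U)$. Note that $\nabla_iW=\nabla_iT_i$ and $\nabla_iU=\nabla_iU_{J_i}$. Taylor's formula and (3.6) then give
$$\big|\mathbb E[Wf(W)]-\mathbb E[Gf'(W)]\big|\le\|f''\|_\infty\sum_i\mathbb E\big[(\nabla_iW)^2|\nabla_iU|\big]\le C\|f''\|_\infty\sum_ip_i^{3/2}.$$
The last sum is at most $L/\sqrt N\le\eta$. It remains to prove that
$$\operatorname{Var}G\le C\eta^2. \tag{3.7}$$

**Step 2: a concentrated majorant.** Define
$$Q_J=\sum_i\big(W_{J\cap J_i}^2+\mathbb E_iW_{J\cap J_i}^2\big),\qquad H_J=Q_J+2\int_0^\infty e^{-t/2}P_tQ_J\,dt .$$
Since $\nabla_iW_J=\nabla_iW_{J\cap J_i}$, we have $\Gamma(W_J)\le Q_J$. Minkowski's inequality, (2.3) and the Cauchy–Schwarz inequality give
$$\Gamma(U_J)\le\Big(\int_0^\infty e^{-t/2}\sqrt{P_tQ_J}\,dt\Big)^2\le2\int_0^\infty e^{-t/2}P_tQ_J\,dt .$$
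Hence
$$\Gamma(W_J)+\Gamma(U_J)\le H_J,\qquad\text{and in particular}\quad|G|\le H. \tag{3.8}$$
From (3.6) and $\sum_i|J\cap J_i|\le L|J|$ we obtain
$$\mathbb EH\le10L,\qquad\|H_J\|_2\le CL|J|/n. \tag{3.9}$$

To bound the variance of $H$, write $Q=2\sum_iT_i^2-\sum_i(\mathrm{Id}-\mathbb E_i)T_i^2$. The first sum is a quadratic form in the $Y_k$:
$$\sum_iT_i^2=\frac1n\sum_{k,l}|e_k\cap e_l|\,Y_kY_l .$$
By quadruplewise independence, the products $Y_kY_l$ with $k\le l$ are pairwise uncorrelated. Therefore
$$\operatorname{Var}\sum_iT_i^2\le\frac2{n^2}\sum_{k,l}|e_k\cap e_l|^2\le2L\sum_ip_i^2\le\frac{2L^2}N .$$
Each $T_i^2$ has order at most $2L$. By (2.4) and (3.6), the second sum in $Q$ has second moment at most $2L\sum_i\mathbb ET_i^4\le6L^2/N$. Since $P_t$ does not increase variances,
$$\operatorname{sd}(H)\le5\operatorname{sd}(Q)\le CL/\sqrt N. \tag{3.10}$$

**Step 3: the role of a single seed.** The functions $W-T_j$ and $U-U_{J_j}$ do not depend on $M_j$. Neither does $\Gamma(W-T_j,U-U_{J_j})=G-G_j$, where
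$$G_j=\Gamma(T_j,U)+\Gamma(W,U_{J_j})-\Gamma(T_j,U_{J_j}).$$
By (3.8), $|G_j|\le2\sqrt{H_{J_j}H}+H_{J_j}$. Using $H\le10L+|H-\mathbb EH|$, we get $G_j^2\le y_j+z_j$, with
$$y_j=80L\,H_{J_j},\qquad z_j=8H_{J_j}|H-\mathbb EH|+2H_{J_j}^2 .$$
Considering separately the cases $y_j\ge z_j$ and $y_j<z_j$ shows that
$$G_j^2\,\mathbf 1\{|G_j|>a\}\le4y_j^2/a^2+2z_j.$$
Take $a=N^{-1/4}$. By (3.9) and (3.10), the quantity $\tau$ of Lemma 3.2 satisfies
$$\tau\le C\sum_j\Big(L^4p_j^2\sqrt N+\frac{L^2p_j}{\sqrt N}+L^2p_j^2\Big)\le\frac{CL^5}{\sqrt N}. \tag{3.11}$$

**Step 4: applying the lemma.** Expand $G$ and $H$ over pairs $(k,l)$. The term indexed by $(k,l)$ depends only on the seeds in $e_k\cup e_l$. Its supremum norm is at most $2L|e_k\cap e_l|/n$ for $G$, and at most $10|e_k\cap e_l|/n$ for $H$. Since $\sum_{k,l}|e_k\cap e_l|\le nL\Delta$, both functions are $(\ell,\Lambda)$-local with
$$\ell=2L,\qquad\Lambda=10L^2\Delta .$$

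Choose $R=\frac12N^{1/(2d)}$. From $1\le L\le\frac18N^{1/(4d)}$ and $d\ge8$, we get
$$R\ge1,\qquad\Lambda\le10n,\qquad\beta=8L\,N^{1/(2d)-1/4}\le N^{-1/8}.$$
In particular, $\beta^{d+1}\le N^{-d/8}\le1/n$. As $(2R)^d=\sqrt N$, the bounds (3.9) and (3.10) give
$$\delta\le CdL\,N^{-1/(2d)}=C\eta^2/L,$$
which is at most $1$ when $\eta$ is small. Lemma 3.2 and (3.11) now yield
$$\operatorname{Var}G\le C\big(\eta^2+L^6/\sqrt N\big).$$
Finally, $L^6/\sqrt N\le L^2N^{1/d-1/2}\le\eta^2$. This proves (3.7). ∎

*Proof of Theorem 3.1.* Let $W$ be as in Proposition 3.3, with characteristic function $\varphi$, and assume Condition 1. Applying (3.5) to $\cos(t\,\cdot)$ and $\sin(t\,\cdot)$ shows that $\varphi'(t)+s^2t\varphi(t)\to0$ uniformly on compact sets. Integrating, we get $\varphi(t)-e^{-s^2t^2/2}\to0$. After rescaling, this applies to any uniformly bounded centred functions of the individual $X_k$.

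The Cramér–Wold device now gives the convergence of the finite-dimensional laws in (b). It does the same in (a) when $F$ has bounded support. For general $F$, truncate each $X_k$ at a fixed level. By pairwise independence, the centred remainder contributes to any fixed linear combination a variance that tends to $0$ as the level grows, uniformly in $n$. So the finite-dimensional laws converge in this case too.

The expectation in the tightness criterion (A.3) is a sum of terms involving at most four of the $X_k$. It therefore has the same value as under mutual independence, where the criterion holds for both processes. This proves (a) and (b).

For (c), take $Y_k=(X_k-\mu)/(B\sigma)$, so that $S_n=BW$ and $s=1/B\le1$. Apply (3.5) to $f(B\,\cdot)$, multiply by $B$, and use (A.4). ∎

## 4 Examples

### 4.1 First example

Take a regular graph of girth at least $5$ with $n$ edges. Place i.i.d. seeds $M_i$ at its vertices and, independently, i.i.d. seeds $U_{ij}$ on its edges. Let $X_{ij}=h(M_i,M_j,U_{ij})$, where $h$ is any function whose output still has law $F$ when either one of its first two arguments is fixed. The construction of [4] is a special case.

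Any four edges form a forest, and removing leaves one at a time shows that their variables are independent. Here $L=3$. The graph has at least $\Delta^2+1$ vertices, so $\Delta\le(2n)^{1/3}$. Theorem 3.1 therefore applies to every such $h$. It covers in particular the projective plane graphs simulated in [4, Section 5].

### 4.2 Second example

Fix an integer $m\ge3$, and let $E$ be a set of $L$ elements of the field $\mathbb F_q$. Index the seeds by $E\times\mathbb F_q$. As in the designs of Nisan and Wigderson [16], let the $e_k$ be the graphs over $E$ of the $n=q^m$ polynomials of degree less than $m$. Two of these sets share at most $m-1$ seeds, and $\Delta=n^{1-1/m}$.

Let each $f_k$ be any function whose output still has law $F$ when up to $3(m-1)$ of its arguments are fixed. Then $X_k$ is independent of all the seeds used by any three other variables, so the array is quadruplewise independent. Theorem 3.1 applies whenever $L=o(q^{1/(36m)})$. Each variable shares seeds with far more than $\sqrt n$ others, and it may have Hoeffding components of every order from $3m-2$ to $L$.

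## 5 The case of large locality

The next theorem shows that the restriction on $L$ cannot be removed by raising $K$ to any value fixed independently of $\varepsilon$.

**Theorem 5.1.** *For every $K\ge2$ there are a constant $C_K$ and a real polynomial $P$ with the following property. Let $F$ have finite positive variance, and let $\varepsilon=\varepsilon_n\le1/C_K$ satisfy $n^\varepsilon\to\infty$. For all large $n$, there are $K$-tuplewise independent variables of the form (2.1), with margin $F$, such that*
$$\Delta\le n^{1-\varepsilon},\qquad L\le n^{C_K\varepsilon},\qquad S_n\xrightarrow{\rm law}\sqrt{1-r^2}\,Z+rP(\xi).$$
*Here $Z$ and $\xi$ are independent standard Gaussians, and $r=\sqrt{2/(\pi e)}$. The limit is not Gaussian.*

**Corollary 5.2.** *Fix $K\ge4$, a margin $F$ with finite positive variance, and numbers $L_n\ge1$. The following are equivalent.*

1. *For every fixed $\varepsilon\in(0,1]$, every $K$-tuplewise independent array (2.1) with margin $F$, $L\le L_n$ and $\Delta\le n^{1-\varepsilon}$ satisfies the CLT.*
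2. *$\log L_n=o(\log n)$.*

*Proof.* Theorem 3.1 shows that 2 implies 1. If $L_n\ge n^\alpha$ infinitely often for some $\alpha\in(0,1]$, use Theorem 5.1 with $\varepsilon=\alpha/C_K$ for all large such $n$, and i.i.d. rows otherwise. ∎

*Proof of Theorem 5.1.* **Step 1: the polynomial.** Let $\gamma=N(0,1)$, and let $\mathrm{He}_j$ be the Hermite polynomials. For small $c>0$, the measure $(1+c\,\mathrm{He}_{2K})\gamma$ is a probability law. Its moments of order below $2K$ are Gaussian, and its moment of order $2K$ is not. Choose $f_0$ so that $f_0(\xi)$ has this law.

The map $\mathcal M(g)=(\mathbb E\,g(\xi)^j)_{j=1}^K$ is smooth on $L^{2K}(\gamma)$. Its derivative at $f_0$ is onto, because $1,f_0,\dots,f_0^{K-1}$ are linearly independent. Polynomials are dense in $L^{2K}(\gamma)$, so this derivative is invertible on the span of some polynomials $g_1,\dots,g_K$.

Approximate $f_0$ closely by a polynomial, and correct it within this span using the implicit function theorem. We obtain a polynomial $P$ such that $P(\xi)$ has the first $K$ moments of $\gamma$, but not its moment of order $2K$. Moreover, with $P_u=P+\sum_ju_jg_j$, the map $u\mapsto\mathcal M(P_u)$ has an invertible derivative at $0$.

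Let $D\ge1$ bound the degrees of all the $P_u$. Put $m=2D+1$ and $C_K=m+1$.

**Step 2: exchangeable signs.** Let $q$ be a power of $2$ with $n^\varepsilon\le q<2n^\varepsilon$. The projective space of dimension $m$ over $\mathbb F_q$ has $b=(q^{m+1}-1)/(q-1)$ points. Each hyperplane has $b'=(q^m-1)/(q-1)\le b/q$ points, and each point lies on $b'$ hyperplanes.

Give each hyperplane a standard Gaussian seed. For a point $x$, let $\phi_x$ be the sum of the seeds of the hyperplanes through $x$, divided by $\sqrt{b'}$. Any two of the $\phi_x$ have correlation
$$\rho=\frac{q^{m-1}-1}{q^m-1}\ge\frac1{2q}.$$
Also give each pair of points a standard Gaussian seed $\omega_{xy}=-\omega_{yx}$, and let $\zeta_x=b^{-1/2}\sum_{y\ne x}\omega_{xy}$.

If $P_u=\sum_jc_j\mathrm{He}_j$, put $\tilde P_u=\sum_jc_j\rho^{-j/2}\mathrm{He}_j$. Using a private seed for each point, draw signs $B_x\in\{-1,1\}$ with conditional means
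$$\mu_x=\sin\big(\zeta_x+b^{-1/2}\tilde P_u(\phi_x)\big).$$
These signs are exchangeable. Let $\Sigma_b(u)=b^{-1/2}\sum_xB_x$ and $\kappa=e^{-1/2}$. We claim that, whenever $u_b\to u$,
$$\Sigma_b(u_b)\xrightarrow{\rm law}\sqrt{1-\kappa^2}\,Z+\kappa P_u(\xi), \tag{5.1}$$
with convergence of all moments.

Only laws matter for this claim. By comparing covariances, we may write
$$\phi_x=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi_x,\qquad\zeta_x=Z_x-\bar Z,$$
where $\xi$, the $\xi_x$ and the $Z_x$ are independent standard Gaussians, and $\bar Z=b^{-1}\sum_xZ_x$. Mehler's formula gives $\mathbb E[\tilde P_u(\phi_x)\mid\xi]=P_u(\xi)$. The following estimates hold in every $L^p$ with $p<\infty$, uniformly for bounded $u$.

Put $y_x=b^{-1/2}\tilde P_u(\phi_x)-\bar Z$, which is $O(q^{D/2}b^{-1/2})$. Then $\mu_x=\sin Z_x+y_x\cos Z_x+O(y_x^2)$. The remainders contribute $O(q^Db^{-1/2})=o(1)$ to $b^{-1/2}\sum_x\mu_x$, since $b\ge q^{2D+1}$. We have $\mathbb E\cos Z_x=\kappa$, so the Marcinkiewicz–Zygmund inequality, applied conditionally on $\xi$, gives
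$$b^{-1/2}\sum_xy_x\cos Z_x=\kappa P_u(\xi)-\kappa\sqrt b\,\bar Z+o(1).$$
Consequently,
$$\Sigma_b(u)=\frac1{\sqrt b}\sum_x(B_x-\mu_x)+\frac1{\sqrt b}\sum_x(\sin Z_x-\kappa Z_x)+\kappa P_u(\xi)+o(1).$$

Given the Gaussian variables, the first term is a normalized sum of independent bounded centred variables. Its conditional variance tends in probability to $1-\mathbb E\sin^2Z$. It is therefore asymptotically Gaussian and independent of the other terms. The second term is independent of $\xi$ and has variance $\mathbb E\sin^2Z-\kappa^2$, because $\mathbb E[Z\sin Z]=\kappa$. All terms are bounded in every $L^p$, and (5.1) follows.

**Step 3: exact $K$-tuplewise independence.** Let $\Psi_b(u)$ and $\Psi(u)$ be the vectors of the first $K$ moments of $\Sigma_b(u)$ and of the limit in (5.1). Let $\beta_b$ be the corresponding vector for the normalized sum of $b$ independent fair signs.

The maps $\Psi_b$ are continuous, and by Step 2 they converge to $\Psi$ uniformly on bounded sets. Also $\beta_b\to\Psi(0)$. The vector $\Psi(u)$ is an invertible affine function of $\mathcal M(P_u)$, so the derivative $A=\Psi'(0)$ is invertible. Hence the map
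$$u\longmapsto u-A^{-1}\big(\Psi_b(u)-\beta_b\big)$$
sends any fixed, sufficiently small closed ball about $0$ into itself once $b$ is large. Brouwer's theorem provides $u_b\to0$ with $\Psi_b(u_b)=\beta_b$.

Use these parameters. The elementary symmetric polynomial of degree $j$ in the signs is a polynomial of degree $j$ in their sum. For $1\le j\le K$ it thus has mean $0$, as it does for independent signs. By exchangeability, every product of $j$ distinct signs has mean $0$. So the $B_x$ are fair and $K$-tuplewise independent. (See [1] for the connection between limited independence and the moment problem.)

**Step 4: the margin.** Since $b\le2^{m+1}n^{m\varepsilon}$ and $(m+1)\varepsilon\le1$, the integer $h=\lfloor n/b\rfloor$ tends to infinity. Draw a block of $h$ i.i.d. variables from $F$, and let $V$ be its standardized sum. Label the block $+1$ or $-1$ according as $V$ is above or below a median, breaking ties at random so that the label is exactly fair. Let $\nu_{\pm1}$ be the conditional laws of the block given its label.

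For each point $x$, use fresh private randomness to draw a block from $\nu_{B_x}$. Complete the row with $n-bh<b$ independent variables of law $F$. Any $K$ blocks are independent, each with law $F^{\otimes h}$. The whole row is therefore $K$-tuplewise independent. Counting the private randomness of a point as one seed, we have for large $n$
$$L\le b'+b\le n^{C_K\varepsilon},\qquad\Delta\le hb'\le n/q\le n^{1-\varepsilon}.$$

By the classical CLT, the conditional laws of $V$ converge to those of $\pm|Z|$, with uniformly integrable squares. Their means are $\pm\lambda_h$, where $\lambda_h\to\sqrt{2/\pi}$. If $V_x$ is the standardized sum of block $x$, then
$$S_n=\lambda_h\Sigma_b(u_b)+b^{-1/2}\sum_x(V_x-\lambda_hB_x)+o_{\mathbb P}(1).$$
Conditionally on any sequence of sign vectors, Lindeberg's theorem shows that the second term tends in law to $N(0,1-2/\pi)$. Together with (5.1), this gives the stated limit, with $r=\kappa\sqrt{2/\pi}$.

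By Step 1, $P(\xi)$ has a nonzero cumulant of some order at least $3$. So does the limit, which is therefore not Gaussian. ∎

**Remark 5.1.** For fixed $K\ge4$ and fixed small $\varepsilon$, Theorems 3.1 and 5.1 place the critical exponent of $L$ between $\varepsilon^2/36$ and $C_K\varepsilon$. In the counterexamples, every two blocks share a seed. We do not know whether quadruplewise independence implies the CLT, with no bound on $L$, when each variable shares seeds with at most $n^{1-\varepsilon}$ others.

## Appendix A Classical results used above

**Polynomial inequalities** [5, Chapter 5]. If $p$ is a real polynomial of degree at most $d$ and $R\ge1$, then
$$\max_{[-R,R]}|p|\le(2R)^d\max_{[-1,1]}|p|, \tag{A.1}$$
$$|p'(0)|\le\frac dR\max_{[-R,R]}|p|. \tag{A.2}$$

**Tightness** [3, Theorem 13.5]. Suppose that the finite-dimensional laws of processes $Z_n$ in $D[0,1]$ converge to those of a continuous process. Then $Z_n$ converges in law provided that, for all $n$ and all $s\le t\le u$,
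$$\mathbb E\big[(Z_n(t)-Z_n(s))^2(Z_n(u)-Z_n(t))^2\big]\le C(u-s)^2. \tag{A.3}$$
For i.i.d. variables, this bound holds for the standardized partial sum process and for the uniform empirical process [3, Section 14].

**Stein's bound** [19, Theorem 3.1]. For an integrable random variable $S$, the $1$-Wasserstein distance from its law to $N(0,1)$ is at most
$$\sup\big\{|\mathbb E[Sf(S)-f'(S)]|:\ \|f\|_\infty\le2,\ \|f'\|_\infty\le1,\ \|f''\|_\infty\le2\big\}. \tag{A.4}$$

## References

[1] I. Benjamini, O. Gurel-Gurevich and R. Peled (2012). On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261.

[2] B. B. Bhattacharya, P. Diaconis and S. Mukherjee (2017). Universal limit theorems in graph coloring problems with connections to extremal combinatorics. *Ann. Appl. Probab.* 27, 337–394.

[3] P. Billingsley (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

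[4] G. Boglioni Beaulieu, P. Lafaye de Micheaux and F. Ouimet (2021). Counterexamples to the classical central limit theorem for triplewise independent random variables having a common arbitrary margin. *Depend. Model.* 9, 424–438.

[5] P. Borwein and T. Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.

[6] R. C. Bradley and A. R. Pruss (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. *Stochastic Process. Appl.* 119, 3300–3318.

[7] S. Chatterjee (2008). A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

[8] P. de Jong (1990). A central limit theorem for generalized multilinear forms. *J. Multivariate Anal.* 34, 275–289.

[9] L. Decreusefond and H. Halconruy (2019). Malliavin and Dirichlet structures for independent random variables. *Stochastic Process. Appl.* 129, 2611–2653.

[10] I. Dinur, E. Friedgut, G. Kindler and R. O'Donnell (2007). On the Fourier tails of bounded functions over the discrete cube. *Israel J. Math.* 160, 389–412.

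[11] C. Döbler and G. Peccati (2017). Quantitative de Jong theorems in any dimension. *Electron. J. Probab.* 22, no. 2.

[12] M. Janisch and T. Lehéricy (2022). Berry–Esseen-type estimates for random variables with a sparse dependency graph. arXiv:2212.02590.

[13] S. Janson (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Ann. Probab.* 16, 305–312.

[14] C. Miglioli and J. Awan (2025). Incomplete U-statistics of equireplicate designs: Berry–Esseen bound and efficient construction. arXiv:2510.20755.

[15] N. Nisan and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 301–313.

[16] N. Nisan and A. Wigderson (1994). Hardness vs randomness. *J. Comput. System Sci.* 49, 149–167.

[17] A. R. Pruss (1998). A bounded $N$-tuplewise independent and identically distributed counterexample to the CLT. *Probab. Theory Related Fields* 111, 323–332.

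[18] M. Raič (2025). A completion of counterexamples to the classical central limit theorem for pair- and triplewise independent and identically distributed random variables. arXiv:2504.04620.

[19] N. Ross (2011). Fundamentals of Stein's method. *Probab. Surv.* 8, 210–293.
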